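# A Pointwise Law for the Frequency Bias of Residual and Plain Networks under Non-Uniform Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wide neural networks fit low frequencies before high ones. Basri et al. (2020) proposed that, for inputs with density $p$ on the sphere $\mathbb S^{d-1}$, frequency $k$ is learned at a point $x$ in time of order $k^d/p(x)$. Their derivation covers two-layer networks on the circle with piecewise constant densities. We prove this law in the neural tangent kernel (NTK) model in every dimension, for ReLU residual networks (ResNets) and multilayer perceptrons (MLPs) of every depth $L\ge2$, and we compute the whole learning curve at $x$. The density need not be continuous, the distribution is arbitrary away from $\pm x$, and $N\gg k^{d-1}\log k$ noisy samples suffice. The architecture enters only through two slopes of its kernel, which are explicit in the depth and the residual attenuation. One of them couples $x$ to $-x$. As a result, the final rate of convergence at $x$ is generally set by the sparser of these two locations.

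## 1. Introduction

Frequency bias is a common explanation for the smoothness of the functions that over-parameterized networks learn (Rahaman et al., 2019). For uniform data on a sphere it is well understood. The NTK (Jacot et al., 2018) is diagonal in spherical harmonics, and degree $k$ is fitted in time of order $k^d$ (Basri et al., 2019; Bietti and Bach, 2021).

Under non-uniform data the harmonics no longer evolve independently. Basri et al. (2020) found the eigenfunctions for a two-layer network on the circle with a piecewise constant density. From this and from simulations, they proposed a general picture. Eigenfunctions should consist of patches of harmonics whose frequency depends on the local density, and a harmonic target should be learned at $x$ in time $O(k^d/p(x))$. To our knowledge, neither statement has been proved in higher dimension or for deep networks.

Tirer, Bruna and Giryes (2021) derived a ResNet NTK and observed that attenuating the residual blocks blunts the peak of the kernel and smooths its interpolants. They also noted that the ResNet and MLP spectra appear to differ only by a factor. We show that the slope at the peak, together with a second slope at the antipode, gives that factor and determines the local dynamics under non-uniform data.

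**Contribution.** We first prove that, for any bounded target, the late-time prediction at $x$ depends on the distribution only through $p(x)$ and $p(-x)$. For a harmonic target we then show that the error follows an explicit $2\times2$ linear system. Both results have non-asymptotic error bounds and hold for finite samples. They give upper and lower bounds of order $k^d/p(x)$ on the learning time, with the exact constant when the antipode plays no role. They also show that the natural stronger guess, exponential decay at a rate proportional to $p(x)$, fails for deep networks without biases. Finally, we prove the proposed description of the eigenfunctions, with two local frequencies in general.

## 2. Background and Related Work

Let $d\ge2$, let $\sigma$ be the uniform probability measure on $\mathbb S=\mathbb S^{d-1}$, and let $\theta$ be the angle between two inputs. The ResNet of Tirer et al. has trained linear input and output layers, and $L$ blocks of width $n$,
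$$x^{(\ell)}=x^{(\ell-1)}+\tfrac{\alpha}{n}V^{(\ell)}\,\mathrm{ReLU}\big(W^{(\ell)}x^{(\ell-1)}\big),\qquad \alpha>0,$$
with standard Gaussian initialization. Put $\beta=\alpha^2/(2+\alpha^2)$ for this model, and $\beta=1$ for the ReLU MLP with $L$ hidden layers. Define $\theta_0=\theta$ and
$$\cos\theta_{\ell+1}=\cos\theta_\ell+\frac\beta\pi(\sin\theta_\ell-\theta_\ell\cos\theta_\ell),\qquad \Pi_\ell=\prod_{j=\ell}^{L-1}\Big(1-\frac{\beta\theta_j}{\pi}\Big).\tag{1}$$
Scaled to unit peak, the two NTKs in Tirer et al. are $\Theta(x,y)=F(\theta)$, where
$$F_{\rm Res}=\frac{\cos\theta_L+\Pi_0\cos\theta_0+\frac\beta\pi\sum_{\ell=1}^L\Pi_\ell\big(\sin\theta_{\ell-1}+2(\pi-\theta_{\ell-1})\cos\theta_{\ell-1}\big)}{2(1+\beta L)},\qquad F_{\rm MLP}=\frac{\sum_{\ell=0}^L\Pi_\ell\cos\theta_\ell}{L+1}.$$

In the NTK model, gradient flow on the squared loss with training measure $\nu$ and labels $\mathsf y$ is
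$$\partial_tf_t(x)=\int\Theta(x,y)\big(\mathsf y(y)-f_t(y)\big)\,d\nu(y),\qquad f_0=0.\tag{2}$$
We write $T_\nu$ for the integral operator of $\Theta$ on $L^2(\nu)$, and $K=T_\sigma$. The operator $K$ has an eigenvalue $\lambda_j$ on the harmonics of degree $j$.

Bietti and Bach (2021) obtained the asymptotics of $\lambda_j$ from the behavior of the kernel at $\theta=0$ and $\theta=\pi$. Belfer et al. (2021) applied this to a ResNet with frozen outer layers. For non-uniform data, eigenvalue decay is known (Widom, 1963; Li et al., 2024). Bowman and Montúfar (2022) describe training in the eigenbasis of $T_\nu$, and Yu et al. (2023) reweight the loss to recover the uniform dynamics. The standard RKHS estimate gives squared $L^2(\nu)$ error $O(k^d/t)$ for a bounded harmonic, but it does not determine the error at a point.

Closest in spirit is Velikanov and Yarotsky (2021), who derive asymptotics of the total loss from the diagonal singularity of the NTK and the local density. Treating the density as locally constant goes back at least to Silverman (1984) for one-dimensional splines; see also Sollich and Williams (2004). We must justify this step pointwise, for a nonlocal operator and a rough or empirical measure. We do so by deriving decay of an inverse from commutator bounds, a method in the tradition of Beals (1977) and Jaffard (1990).

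## 3. A Local Law for Training

For a kernel $F(\theta)$ with $F(0)=1$, define the two slopes
$$a=-F'(0),\qquad b=F'(\pi).$$
Call the kernel *admissible* if $F\in C^\infty[0,\pi]$, every $\lambda_j$ is positive, and $a>|b|$. One example is $(1+\cos\theta)(\pi-\theta)/(2\pi)$, the two-layer kernel with biases used by Basri et al., for which $b=0$.

**Theorem 1 (Slopes of the NTK).** *For $L\ge2$ the ResNet and MLP kernels are admissible, and*
$$a=\frac{\beta L\,(2+\beta(L-1))}{2\pi(1+\beta L)},\qquad \frac ba=\frac{2\,\Pi_1(\pi)}{L\,(2+\beta(L-1))}\in\Big(0,\frac1L\Big].\tag{3}$$

From now on, the kernel is any admissible one. Let $\Lambda=(1-\Delta)^{1/2}$, where $\Delta$ is the spherical Laplacian, and let $Rf(y)=f(-y)$. Write $\Psi^s$ for the classical pseudodifferential operators of order $s$ on $\mathbb S$.

**Lemma 2.** *Let $c_d=2^{d-2}\Gamma(d/2)^2/\pi$. There are $A_0,A_1\in\Psi^{-d-1}$ such that*
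$$K=c_d(a+bR)\Lambda^{-d}+A_0+A_1R.$$
*In particular, $\lambda_j\asymp(1+j)^{-d}$.*

Both statements are proved in Appendix A.

Fix a point $x$, an open cap $B$ about $x$ of radius $r<1$, and $M\ge1$. We assume that the input distribution $\mu$ has a density $p\in[1/M,M]$ with respect to $\sigma$ on a set $U$, in one of two cases:

- **(I)** $U=B\cup(-B)$. Here $Z=\{x,-x\}$, $p_1=p(x)$ and $p_2=p(-x)$.
- **(II)** $U=B$ and $\mu(-B)=0$. Here $Z=\{x\}$, $p_1=p(x)$ and $p_2=0$.

Outside the two caps, $\mu$ may have holes, atoms or other singular parts. Case (II) arises for data in a hemisphere, such as vectors with nonnegative entries.

Let $p_0$ equal $p_1$ on $B$ and $p_2$ on $-B$, and let $\varrho(y)=\operatorname{dist}(y,Z)$. We measure the local variation of $p$ by
$$\varepsilon(h)^2=h^{1-d}\int_U|p-p_0|^2\,(1+\varrho/h)^{-2d}\,d\sigma .$$
Summing over dyadic annuli shows that $\varepsilon(h)\to0$ as $h\to0$ if the points of $Z$ are Lebesgue points of $p$. It also gives $\varepsilon(h)=O(h^\gamma)$ if $p$ is $\gamma$-Hölder there, for $\gamma\le1$. Thus, for any measurable density bounded above and below on $\mathbb S$, our assumptions and $\varepsilon(h)\to0$ hold at almost every $x$.

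We treat two training settings together.

- *Population:* $\nu=\mu$ and $\mathsf y=f^*$. We then set $N=\infty$.
- *Sample:* $\nu$ is the empirical measure of $N$ independent draws from $\mu$. The labels are $f^*(x_i)$ plus centered noise of variance at most 1, independent across samples and of the inputs.

Define
$$\mathcal E(t)=\varepsilon(t^{-1/d})+t^{-1/(2d)}+\big(t^{1-1/d}/N\big)^{1/2}.$$
Unless stated otherwise, constants $c,C>0$ depend only on $F,d,r,M$.

**Theorem 3 (Locality of training).** *Let $t\ge1$ and $\|f^*\|_\infty\le1$. Let $\mu_0$ be any measure of mass at most $M$ that equals $p_0\sigma$ on the two caps, and let $f^0_s$ solve (2) for $\mu_0$ and $f^*$. There is an event $\Omega$, independent of the target, with $\mathbb P(\Omega^c)\le Ct^{d-1}\exp(-cN/t^{1-1/d})$ and*
$$\mathbb E\Big[1_\Omega\sup_{t\le s\le2t}|f_s(x)-f^0_s(x)|\Big]\le C\,\mathcal E(t).$$

If $p_1=p_2$, we may take $\mu_0=p_1\sigma$. The prediction at $x$ is then close to the one obtained from uniform data at time $p(x)s$, whatever the target.

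For harmonic targets the limit is explicit in all cases. Define
$$\mathbf S_k=\begin{pmatrix}a&(-1)^kb\\(-1)^kb&a\end{pmatrix},\qquad \mathbf D=\begin{pmatrix}p_1&0\\0&p_2\end{pmatrix},\qquad \begin{pmatrix}u_k(\tau)\\v_k(\tau)\end{pmatrix}=e^{-\tau\mathbf S_k\mathbf D}\begin{pmatrix}1\\1\end{pmatrix}.\tag{4}$$

**Theorem 4 (Pointwise learning curve).** *Let $f^*=Y$ be a spherical harmonic of degree $k\ge1$ with $\|Y\|_\infty\le1$. For every $t\ge1$, with $\Omega$ as above,*
$$\mathbb E\Big[1_\Omega\sup_{t\le s\le2t}\Big|Y(x)-f_s(x)-u_k\Big(\frac{c_ds}{k^d}\Big)Y(x)\Big|\Big]\le C\big(\mathcal E(t)+k^{-1/2}\big).$$

The proofs are in Appendices B and C. At the relevant times $t\asymp k^d$, the bound is
$$O\big(\varepsilon(1/k)+k^{-1/2}+\sqrt{k^{d-1}/N}\big),$$
and $\mathbb P(\Omega)\to1$ once $N\gg k^{d-1}\log k$. Up to the logarithm, this is one sample for each cell whose side is a wavelength.

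Both theorems also hold for gradient descent with step size $\eta\le1$, at times $t=j\eta$. Indeed, $0\le e^{-jv}-(1-v)^j\le2jv^2e^{-jv}$ on $[0,1]$. The two predictors therefore differ in RKHS norm, and hence uniformly, by at most $\sup_{\lambda\ge0}2t\lambda^{3/2}e^{-t\lambda}\|\mathsf y\|_{L^2(\nu)}\le t^{-1/2}\|\mathsf y\|_{L^2(\nu)}$.

## 4. Comparing the Frequency Bias of ResNets and MLPs

The results of this section are proved in Appendix D.

### 4.1 The Time to Learn a Frequency

Let $Y_k$ be harmonics of degree $k$ with $\|Y_k\|_\infty=1$ and $\inf_k|Y_k(x)|>0$. In the population setting, let $t_k$ be the first time after which $|f_t(x)-Y_k(x)|$ stays at most $\delta|Y_k(x)|$.

**Corollary 5 (The $k^d/p(x)$ law).** *Suppose that $\varepsilon(h)\to0$ and $0<\delta<1-|b|/a$. Then*
$$\frac1a\log\Big(1+\frac{1-|b|/a-\delta}{2}\Big)\le\liminf_{k\to\infty}\frac{c_d\,p(x)\,t_k}{k^d}\le\limsup_{k\to\infty}\frac{c_d\,p(x)\,t_k}{k^d}\le\frac1{(a-|b|)\,\delta}.$$
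*If $b=0$, or in case (II), then*
$$t_k=(1+o(1))\,\frac{k^d\log(1/\delta)}{c_d\,a\,p(x)}.\tag{5}$$

The two outer bounds do not involve the distribution at all. Formula (5) also quantifies the smoothing effect of attenuation. By (3), $a$ increases with $\beta$, from $a\sim\alpha^2L/(2\pi)$ as $\alpha\to0$ to $a=L/(2\pi)$ for the MLP. For example, take case (II) with $L=15$ and unit-peak kernels. The ResNet then needs $2.7$ times as long as the MLP to fit a high frequency when $\alpha=1$, and about $104$ times as long when $\alpha=0.1$.

### 4.2 The Effect of the Antipode

One might expect the dependence $\log(1/\delta)$ in (5) to hold in general. It does not.

**Proposition 6 (Antipodal coupling).** *Let $b\ne0$, $p_2>0$ and $p_1\ne p_2$. Let $\kappa_-<\kappa_+$ be the eigenvalues of $\mathbf S_k\mathbf D$, which do not depend on $k$.*

1. *We have $u_k(\tau)=m_+e^{-\kappa_+\tau}+m_-e^{-\kappa_-\tau}$ with both coefficients nonzero, and*
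$$(a-|b|)\min(p_1,p_2)\le\kappa_-\le a\min(p_1,p_2).$$
2. *If $p_2=\epsilon p_1$ with $\epsilon$ small enough, then $|u_k(1/(\epsilon ap_1))|\ge c'\epsilon$, where $c'>0$ depends only on $a$ and $b$.*
3. *If $k$ is odd and $bp_2>ap_1$, then $u_k'(0)>0$.*

By the first part, a sparse region slows the final phase of learning on the opposite side of the sphere. The second part shows that the order $1/\delta$ in Corollary 5 cannot be improved uniformly over densities. By the third, a dense antipode makes the error at $x$ grow before it falls.

The strength of the coupling is $b/a$. It is at most $1/(L(L+1))$ for the MLP, since there $\theta_1(\pi)=\pi/2$. For the ResNet it tends to $1/L$ as $\alpha\to0$. Strongly attenuated ResNets thus learn high frequencies more slowly, and also less locally, than MLPs.

### 4.3 The Eigenfunctions

Let $\operatorname{proj}_j$ be the projection onto harmonics of degree $j$.

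**Theorem 7 (Local frequencies of eigenfunctions).** *Let $\mu=p\sigma$ with $p\le M$. Suppose that $p=p_1>0$ on $B$ and $p=p_2\ge0$ on $-B$. Let $K(p\phi)=\lambda\phi$ with $\lambda>0$ and $\|\phi\|_{L^2(\sigma)}=1$, and let $\chi$ be smooth and supported in $B$. If $p_2>0$, then $\chi\phi=\phi_++\phi_-$, where*
$$\sum_j(j-k_\pm)^2\,\|\operatorname{proj}_j\phi_\pm\|^2_{L^2(\sigma)}\le C,\qquad k_\pm=(c_d\kappa_\pm/\lambda)^{1/d},$$
*and $\kappa_\pm$ are the eigenvalues of $\mathbf S_0\mathbf D$. If $bp_2=0$, the same bound holds for $\chi\phi$ itself, with the single frequency $(c_dap_1/\lambda)^{1/d}$. Here $C$ may also depend on $\chi,p_1,p_2$, but not on $\lambda$ or $\phi$.*

Each patch is therefore concentrated within $O(1)$ degrees of its local frequencies, while these frequencies diverge as $\lambda\to0$. For $d=2$ and $b=0$ we recover the frequency proportional to $\sqrt{p/\lambda}$ found by Basri et al.

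## 5. Conclusion

Two slopes of the kernel and two values of the density determine how a wide ReLU network learns a high frequency at a point. This proves the $k^d/p(x)$ law, identifies an antipodal correction to it, and gives the effect of residual attenuation in closed form. The results concern the infinite-width model, and the error constants are for fixed $d$, $L$ and $\alpha$. We have not treated points for which $x$ or $-x$ lies on the boundary of the support, or at which the density degenerates.

## Appendix A. Proofs for Theorem 1 and Lemma 2

Throughout the appendices, $m=d-1$, and $H^s$ is the Sobolev space with norm $\|f\|_s=\|\Lambda^sf\|_{L^2(\sigma)}$. On degree $j$, the operator $\Lambda$ equals $\Lambda_j=j+O(1)$. An operator *has order $s$* if it is bounded from $H^{s'+s}$ to $H^{s'}$ for every real $s'$. We use three standard facts (Seeley, 1967; Taylor, 1981; Hsiao and Wendland, 2008, §7.1).

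**(P1)** Operators in $\Psi^s$ have order $s$. A product of operators in $\Psi^s$ and $\Psi^{s'}$ lies in $\Psi^{s+s'}$, and their commutator lies in $\Psi^{s+s'-1}$. Smooth multipliers lie in $\Psi^0$, and $\Lambda^s\in\Psi^s$ has principal symbol $|\xi|^s$. Two operators in $\Psi^s$ with the same principal symbol differ by an element of $\Psi^{s-1}$.

**(P2)** Operators in $\Psi^0$ are bounded on $L^q$ for $1<q<\infty$.

**(P3)** Suppose a kernel is smooth off the diagonal. Suppose also that in charts, up to a smooth function, it has a termwise differentiable asymptotic expansion $\sum_{j\ge1}k_j(x,x-y)$, with $k_j(x,v)$ smooth for $v\ne0$ and positively homogeneous of degree $j$ in $v$. Then its operator lies in $\Psi^{-m-1}$, and its principal symbol is the Fourier transform of $k_1(x,\cdot)$.

### A.1 Computing the slopes

The right side of the recursion (1) is analytic in $\theta_\ell$. It lies in $(-1,1)$ for $\theta_\ell\in(0,\pi]$, equals $1-\frac12\theta_\ell^2(1+O(\theta_\ell))$ near $0$, and has derivative zero at $\pi$. Writing $\theta_{\ell+1}=2\arcsin\sqrt{(1-\cos\theta_{\ell+1})/2}$, we see that every $\theta_\ell$ is smooth on $[0,\pi]$. Moreover $\theta_\ell'(0)=1$, and $\theta_\ell'(\pi)=0$ for $\ell\ge1$. Hence $F$ is smooth.

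Since $\Pi_\ell'(0)=-\beta(L-\ell)/\pi$, the numerator of $F_{\rm Res}$ has derivative
$$-\frac{\beta L}\pi-\frac\beta\pi\sum_{\ell=1}^L\big(2\beta(L-\ell)+1\big)=-\frac{\beta L(2+\beta(L-1))}\pi$$
at $0$. At $\pi$, only $\Pi_0\cos\theta_0$ and the term $\ell=1$ contribute, each giving $\beta\Pi_1(\pi)/\pi$. For the numerator of $F_{\rm MLP}$, the two derivatives are $-L(L+1)/(2\pi)$ and $\Pi_1(\pi)/\pi$. As $0<\Pi_1(\pi)\le1$, this proves (3).

For positivity, expand in powers of $\rho=\cos\theta$. The arc-cosine functions $1-\theta/\pi$ and $(\sin\theta+(\pi-\theta)\cos\theta)/\pi$ have nonnegative coefficients, and therefore so does every summand of $F$. The map $\rho\mapsto\cos\theta_1$ has positive constant and linear coefficients, and infinitely many other positive ones. Thus $\cos\theta_L$ has all coefficients positive when $L\ge2$. The kernel $\rho^j$ is positive semidefinite and has a positive eigenvalue on degree $j$, so $\lambda_j>0$. ∎

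### A.2 The operator $K$

Use a smooth cutoff to write $F(\theta)=F_0(\theta)+F_1(\pi-\theta)$, where $F_0$ and $F_1$ vanish near $\pi$, $F_0'(0)=-a$ and $F_1'(0)=-b$. Then $K=K_0+K_1R$, where $K_i$ has kernel $F_i(\theta)$.

Split a smooth extension of $F_i$ into even and odd parts. This gives $F_i(\theta)=e_i(\theta^2)+\theta\,o_i(\theta^2)$ with $e_i,o_i$ smooth. Near the diagonal, $\theta^2$ is a positive definite quadratic form in $x-y$ with smooth coefficients, so Taylor expansion verifies (P3). In normal coordinates the leading term is $F_i'(0)|v|/|\mathbb S|$.

The Fourier transform of $-|v|$ on $\mathbb R^m$ is $2^m\pi^{(m-1)/2}\Gamma(d/2)|\xi|^{-d}$ for $\xi\ne0$, and $|\mathbb S|=2\pi^{d/2}/\Gamma(d/2)$. The principal symbols of $K_0$ and $K_1$ are therefore $c_da|\xi|^{-d}$ and $c_db|\xi|^{-d}$, and (P1) gives the decomposition.

Applying it to a harmonic yields $\lambda_j=c_d(a+(-1)^jb)j^{-d}+O(j^{-d-1})$. Admissibility then gives $\lambda_j\asymp(1+j)^{-d}$. ∎

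## Appendix B. Localizing the Resolvent

Fix $t\ge1$, and put $h=t^{-1/d}$ and $[f]^2=\|f\|_0^2+h^d\|f\|_{d/2}^2$. Then
$$\|f\|_s\le h^{-s}[f]\quad(0\le s\le d/2),\qquad \|f\|_\infty\le Ch^{-m/2}[f].\tag{6}$$
The second bound follows from the addition formula, Cauchy–Schwarz, and $\sum_j(1+j)^{d-2}/(1+h^d\Lambda_j^d)\le Ch^{-m}$.

### B.1 Filling the complement of $U$

We first work with the augmented measure $\nu'=\nu+\sigma|_{U^c}$. Let $\Omega$ be the event that
$$[f]^2\le C\Big(h^d\|f\|_{d/2}^2+\int|f|^2d\nu'\Big)\quad\text{for all }f\in H^{d/2}.\tag{7}$$
In the population setting this always holds, since $\nu'\ge\sigma/M$.

For a sample we use the matrix Chernoff bound (Tropp, 2012). If $X_i$ are independent positive semidefinite $n\times n$ matrices with $\|X_i\|\le\omega$ and $\sum_i\mathbb EX_i\succeq\gamma I$, then $\sum_iX_i\succeq\frac\gamma2I$ except with probability at most $ne^{-\gamma/(8\omega)}$.

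Apply this on the span of harmonics of degree at most $t$, with the norm $[\cdot]$, to the forms
$$X_i(f)=\frac1N\Big(h^d\|f\|_{d/2}^2+\int_{U^c}|f|^2d\sigma+1_U(x_i)|f(x_i)|^2\Big).$$
Here $n\le Ct^{d-1}$, $\gamma=1/M$, and $\omega=Ch^{-m}/N$ by (6). So (7) holds on this span with the probability stated in Theorem 3.

For general $f$, the part $f_>$ of degree above $t$ satisfies $\|f_>\|_\infty^2\le Ct^{-1}\|f\|_{d/2}^2=Ch^d\|f\|^2_{d/2}$. Applying (7) to $f-f_>$ therefore gives it for $f$, with a larger constant.

### B.2 Removing an empty antipode

In case (I), let $\zeta\equiv1$. In case (II), choose a smooth $\zeta$ with values in $[0,1]$, equal to $1$ outside $-B$ and to $0$ within distance $r/2$ of $-x$. Define
$$\mathcal K=\zeta K\zeta+(1-\zeta)\Lambda^{-d}(1-\zeta).$$
Its kernel agrees with $\Theta$ on pairs of points in $\{x\}\cup\operatorname{supp}\nu$. Write $\langle\cdot,\cdot\rangle$ for the bilinear pairing with respect to $\sigma$. By Lemma 2,
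$$\langle\mathcal Kg,\bar g\rangle\ge c\|\zeta g\|_{-d/2}^2+\|(1-\zeta)g\|_{-d/2}^2\ge c'\|g\|_{-d/2}^2 .$$
Thus $\mathcal K:H^{-d/2}\to H^{d/2}$ is an isomorphism.

By (P1), $\Lambda^s\mathcal K\Lambda^{-s}-\mathcal K$ has order $-d-1$, so it is compact between these spaces. Hence $\mathcal K:H^{s-d/2}\to H^{s+d/2}$ is Fredholm of index zero. For $s\ge0$ it is injective, and so invertible. The case $s<0$ follows by duality. Consequently $P=\mathcal K^{-1}$ has order $d$, and $\langle Pf,\bar f\rangle\asymp\|f\|_{d/2}^2$.

Let $\mathcal Q$ consist of the entries of $yy^\top-xx^\top$, viewed as functions of $y$. In case (II), add one smooth function that equals $1$ near $-x$ and is supported where $\zeta=0$. Every $q\in\mathcal Q$ vanishes at $x$, and $\sum_{q\in\mathcal Q}|q|\asymp\varrho$.

Write $\operatorname{ad}_qA=qA-Aq$. The quadratic functions commute with $R$, and the additional function commutes with $\zeta K\zeta$. By (P1), $\operatorname{ad}_q^j\mathcal K$ therefore has order $-d-j$. The identity $\operatorname{ad}_qP=-P(\operatorname{ad}_q\mathcal K)P$ and the Leibniz rule show that $\operatorname{ad}_q^jP$ has order $d-j$. With (6), for $1\le j\le d$,
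$$|\langle(\operatorname{ad}_q^jP)f,g\rangle|\le C\|f\|_{(d-j)/2}\|g\|_{(d-j)/2}\le Ch^{j-d}[f][g].\tag{8}$$

### B.3 The decay estimate

Let $z=wh^d$ with $|w|\ge1$ and $|\arg w|\le3\pi/4$. On $H^{d/2}$ define
$$\mathcal B_\nu(f,g)=z\langle Pf,g\rangle+\int fg\,d\nu,\qquad E_\nu(f)^2=h^d\langle Pf,\bar f\rangle+\int|f|^2d\nu .$$
The real part of $e^{-i\arg(w)/2}\mathcal B_\nu(f,\bar f)$ is at least $E_\nu(f)^2/3$. By the Lax–Milgram theorem, there are unique $G,G'\in H^{d/2}$ with
$$\mathcal B_\nu(G,g)=g(x)=\mathcal B_{\nu'}(G',g)\quad\text{for all }g\in H^{d/2}.$$
The first equation says that $zG+\mathcal K(G\nu)=\mathcal K(\cdot,x)$. Hence
$$G=(z+T_\nu)^{-1}\Theta(\cdot,x)\quad\text{in }L^2(\nu).\tag{9}$$

**Lemma 8.** *On $\Omega$, for $q\in\mathcal Q$ and $0\le i\le d$,*
$$E_{\nu'}(q^iG')\le C|w|^ih^{i-m/2}.\tag{10}$$
*Moreover,*
$$\int(1+\varrho/h)^{2d}|G'|^2\,d(\sigma+\nu')\le C|w|^{2d}h^{-m},\qquad E_\nu(G-G')\le C|w|^dh^{1/2}.\tag{11}$$

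*Proof.* By (7), $[f]\le CE_{\nu'}(f)$. Then (6) gives $E_{\nu'}(G')^2\le3|G'(x)|\le Ch^{-m/2}E_{\nu'}(G')$, which is the case $i=0$.

For $i\ge1$ we have $\mathcal B_{\nu'}(G',q^ig)=q(x)^ig(x)=0$. We also have $q^iP=\sum_{j=0}^i\binom ij(\operatorname{ad}_q^jP)q^{i-j}$. Together these give
$$\mathcal B_{\nu'}(q^iG',g)=-z\sum_{j=1}^i\binom ij\big\langle(\operatorname{ad}_q^jP)\,q^{i-j}G',g\big\rangle .$$
The measure does not appear on the right, which is why it needs no regularity. Taking $g=\overline{q^iG'}$ and using (8),
$$E_{\nu'}(q^iG')\le C|w|\sum_{j=1}^ih^jE_{\nu'}(q^{i-j}G').$$
Induction proves (10). The cases $i=0$ and $i=d$ give the first bound in (11).

It remains to remove the added measure. We have $\mathcal B_\nu(G-G',g)=\int_{U^c}G'g\,d\sigma$. By the first bound in (11), the $L^2(\sigma)$ norm of $G'$ on $U^c$ is at most $C|w|^dh^{d-m/2}$. Also $\|g\|_0\le Ch^{-d/2}E_\nu(g)$. Take $g=\overline{G-G'}$ and note that $d/2-m/2=1/2$. ∎

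## Appendix C. Proofs for Theorem 3 and Theorem 4

### C.1 Verifying a local approximation

The next lemma shows that a bounded candidate solution has to be checked only near $Z$.

**Lemma 9.** *Let $\|f^*\|_\infty\le1$, let $\varphi$ be deterministic, and put $g=z^{-1}\mathcal K\varphi$. Suppose that $\|\varphi\|_\infty,\|g\|_\infty\le A$ with $A\ge1$, and that $|p_0(f^*-g)-\varphi|\le\eta$ on $\{\varrho<r/2\}$. Then*
$$\mathbb E\Big[1_\Omega\Big|\int G\,\mathsf y\,d\nu-g(x)\Big|\Big]\le C|w|^d\big(\eta+A\,\mathcal E(t)\big).$$

*Proof.* On $\Omega$, Cauchy–Schwarz and (11) give
$$\int|G'|\,d\sigma\le C|w|^d,\qquad \int_U|G'|\,|p-p_0|\,d\sigma\le C|w|^d\varepsilon(h),\qquad \int_{\varrho\ge r/2}|G'|\,d(\sigma+\nu')\le C|w|^dh^{1/2}.\tag{12}$$

Given the inputs, the contribution of the label noise has second moment at most $E_\nu(G)^2/N\le C|w|^{2d}h^{-m}/N$. By (11) and (12), replacing $\int Gf^*d\nu$ with $\int G'f^*d\nu'$ costs at most $C|w|^dh^{1/2}$.

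Since $zPg=\varphi$, the definition of $G'$ gives $g(x)=\int G'\varphi\,d\sigma+\int G'g\,d\nu'$. Therefore
$$\int G'f^*d\nu'-g(x)=\int_UG'\big(p(f^*-g)-\varphi\big)d\sigma+\int_UG'(f^*-g)\,d(\nu-\mu)+O(A|w|^dh^{1/2}).$$
By (12), the first term on the right is at most $C|w|^d\big(\eta+A\varepsilon(h)+Ah^{1/2}\big)$ in absolute value.

The second term vanishes in the population setting. For a sample, let $n_0=2\lfloor d/2\rfloor$ and
$$W=1+\sum_{q\in\mathcal Q}(q/h)^{n_0}\asymp(1+\varrho/h)^{n_0}.$$
The term is the pairing of $WG'$ with the measure $\Xi=W^{-1}(f^*-g)1_U(\nu-\mu)$. By (10), $[WG']\le C|w|^dh^{-m/2}$ on $\Omega$.

The measure $\Xi$ is an average of $N$ independent centered elements of the Hilbert space dual to $(H^{d/2},[\cdot])$. Write $[\cdot]_*$ for the dual norm. By (6) and $2n_0>m$,
$$\mathbb E[\Xi]_*^2\le\frac{CA^2h^{-m}}N\int_UW^{-2}d\mu\le\frac{CA^2}N .$$
On $\Omega$, the second term thus has expected absolute value at most $CA|w|^d(Nh^m)^{-1/2}$. ∎

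To pass from resolvents to the flow, let $\Gamma$ consist of the rays $\arg w=\pm3\pi/4$, $|w|\ge1$, joined by the unit arc through $1$ and oriented upward. With $z=w/t$, the residue theorem gives
$$\frac{1-e^{-s\lambda}}\lambda=\frac1{2\pi i}\int_\Gamma\frac{e^{sz}}{z+\lambda}\frac{dw}w\qquad(\lambda\ge0),$$
where the left side equals $s$ at $\lambda=0$. Together with (2) and (9), this yields
$$f_s(x)=\frac1{2\pi i}\int_\Gamma e^{sz}\Big(\int G\,\mathsf y\,d\nu\Big)\frac{dw}w.\tag{13}$$
For $t\le s\le2t$ we have $|e^{sz}|\le Ce^{-|w|/2}$ on $\Gamma$. Polynomial factors in $|w|$ therefore integrate to constants, uniformly in $s$.

### C.2 Arbitrary targets

Let $\tilde p$ equal $p_0$ on $U$ and $1$ elsewhere. Let $g$ solve $\mathcal B_{\tilde p\sigma}(g,f)=\int f^*f\tilde p\,d\sigma$ for all $f\in H^{d/2}$. Then $g=z^{-1}\mathcal K\varphi$ with $\varphi=\tilde p(f^*-g)$, so $\eta=0$ in Lemma 9.

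To bound $g$, take any $x'\in\mathbb S$, and let $G_{x'}$ represent evaluation at $x'$ for the form $\mathcal B_{\tilde p\sigma}$. By symmetry of the form, $g(x')=\int G_{x'}f^*\tilde p\,d\sigma$.

The measure $\tilde p\sigma$ satisfies (7). The proof of (10) therefore applies to $G_{x'}$, with the entries of $yy^\top-x'x'^\top$ as weights. These differ from the earlier quadratic weights by constants, so their commutators are unchanged. As in (12), $\int|G_{x'}|\,d\sigma\le C|w|^d$ uniformly in $x'$. We may thus take $A=C|w|^d$.

Apply Lemma 9 with this $g$ to $\nu$. Apply it also to $\mu_0$, for which $\varepsilon=0$ and $N=\infty$; the population argument uses only a bound on the total mass. Subtracting the two estimates and integrating in (13) proves Theorem 3. ∎

### C.3 Harmonic targets

Put $\lambda=c_dk^{-d}$. We claim that, for a fixed smooth $\chi$,
$$K(\chi Y)=\lambda\big(a\chi+(-1)^kb\,R\chi\big)Y+O(\lambda k^{-1/2})\quad\text{uniformly on }\mathbb S.\tag{14}$$
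By Lemma 2 and (P1), the operator $K\chi-c_d(a+bR)\chi\Lambda^{-d}$ has the form $A_2+A_3R$ with $A_2,A_3\in\Psi^{-d-1}$. For any $A_*\in\Psi^{-d-1}$, the operator $\Lambda^{1/2}A_*\Lambda^{d+1/2}$ lies in $\Psi^0$. Sobolev embedding and (P2) then give
$$\|A_*Y\|_\infty\le C\|\Lambda^{1/2}A_*Y\|_{L^{2d}}\le C\|\Lambda^{-d-1/2}Y\|_{L^{2d}}\le Ck^{-d-1/2}.$$
Since $RY=(-1)^kY$ and $\Lambda_k=k+O(1)$, this proves (14).

Now let $\chi$ be supported in $B$ and equal to $1$ within distance $r/2$ of $x$. With $\mathbf 1=(1,1)^\top$, set
$$\hat{\mathbf u}=z(z+\lambda\mathbf S_k\mathbf D)^{-1}\mathbf 1,\qquad \varphi=(p_1\hat u_1\chi+p_2\hat u_2R\chi)\,Y.$$
The matrix $\mathbf S_k\mathbf D$ is conjugate, through $\mathbf S_k^{1/2}$, to a positive semidefinite matrix. Hence $|\hat{\mathbf u}|\le C$. Moreover,
$$z^{-1}\lambda\mathbf S_k\mathbf D\hat{\mathbf u}=\mathbf 1-\hat{\mathbf u},\tag{15}$$
so $|z^{-1}\lambda\mathbf D\hat{\mathbf u}|\le C$ as well.

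In both cases $\varphi$ is supported in $U$, where $\zeta=1$. Thus $g=z^{-1}\mathcal K\varphi=\zeta z^{-1}K\varphi$. By (14) and (15), $\|g\|_\infty\le C$, and
$$g=(1-\hat u_1)Y+O(k^{-1/2})$$
within distance $r/2$ of $x$. In case (I), the same holds within distance $r/2$ of $-x$, with $\hat u_2$ in place of $\hat u_1$.

Lemma 9 therefore applies with $A=C$ and $\eta=Ck^{-1/2}$. It shows that $\int G\,\mathsf y\,d\nu$ differs from $(1-\hat u_1)Y(x)$ by at most $C|w|^d(\mathcal E(t)+k^{-1/2})$ in expectation on $\Omega$. Finally,
$$\frac1{2\pi i}\int_\Gamma e^{sz}(1-\hat u_1)\frac{dw}w=1-u_k(\lambda s).$$
Substituting in (13) proves Theorem 4. ∎

## Appendix D. Proofs for Section 4

Write $b'=(-1)^kb$, and drop the index $k$ in (4).

### D.1 Corollary 5

By Theorem 4, the relative error at time $\tau k^d/c_d$ differs from $u(\tau)$ by $o(1)$. This holds uniformly over $\tau\ge\tau_0$, for every $\tau_0>0$. It therefore suffices to bound $u$.

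With $\mathbf H=\mathbf S^{1/2}\mathbf D\mathbf S^{1/2}\succeq0$, we have
$$\mathbf De^{-\tau\mathbf S\mathbf D}\mathbf 1=\mathbf S^{-1/2}\mathbf He^{-\tau\mathbf H}\mathbf S^{-1/2}\mathbf 1.$$
Hence $p_1|u(\tau)|\le\sqrt2/\big(e\tau(a-|b|)\big)$, which gives the upper bound.

For the lower bound, (4) implies
$$\Big(u-\frac{b'}av\Big)'=-\Big(a-\frac{b^2}a\Big)p_1u,\qquad v(\tau)=e^{-ap_2\tau}-b'p_1\int_0^\tau e^{-ap_2(\tau-s)}u(s)\,ds.$$
Therefore
$$\Big|u(\tau)-1+\frac{b'}a\big(1-e^{-ap_2\tau}\big)\Big|\le ap_1\int_0^\tau|u(s)|\,ds .$$
Grönwall's inequality gives $|u(\tau)|\le2e^{ap_1\tau}$, and then $u(\tau)\ge1-|b|/a-2(e^{ap_1\tau}-1)$. This exceeds $\delta$ whenever $p_1\tau$ is below the stated lower bound.

If $bp_2=0$, then $u(\tau)=e^{-ap_1\tau}$, which gives (5). ∎

### D.2 Proposition 6

The matrix $\mathbf S\mathbf D$ is similar to $\mathbf D^{1/2}\mathbf S\mathbf D^{1/2}$, whose off-diagonal entries are nonzero. Its eigenvalues are thus distinct, and the Rayleigh quotient gives the bounds on $\kappa_-$.

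The vector $\mathbf 1$ is an eigenvector of $\mathbf S\mathbf D$ only if $p_1=p_2$. No eigenvector has first coordinate zero, because $bp_2\ne0$. Hence $m_\pm\ne0$.

We have $u'(0)=-(ap_1+b'p_2)$, which proves the third part. It also gives
$$m_-=\frac{\kappa_+-ap_1-b'p_2}{\kappa_+-\kappa_-}.$$
For $p_2=\epsilon p_1$ we have $\kappa_+=p_1\big(a+\epsilon b^2/a+O(\epsilon^2)\big)$ and $\kappa_-\le\epsilon ap_1$. So $m_-=(b^2/a^2-b'/a)\epsilon+O(\epsilon^2)$, and the leading coefficient is nonzero. At $\tau=1/(\epsilon ap_1)$, the slow term has size at least $|m_-|/e$ and the fast term is $O(e^{-1/\epsilon})$. This proves the second part. ∎

### D.3 Theorem 7

Put $h=\lambda^{1/d}$. From $K(p\phi)=\lambda\phi$ and Lemma 2, we get $\|p\phi\|_{-d}\le C\lambda$ and $\|\phi\|_d\le C/\lambda$. Interpolating with $\|p\phi\|_0\le M$ and $\|\phi\|_0=1$ gives
$$\|p\phi\|_{-1}\le Ch,\qquad \lambda\|\phi\|_{d-1}\le Ch.$$
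By Lemma 2 and the first of these bounds,
$$\lambda\Lambda^d\phi=c_d(a+bR)(p\phi)+O(h)\quad\text{in }L^2(\sigma).$$
Multiply this identity, and its image under $R$, by $\chi$. By the second bound, commuting $\chi$ with $\lambda\Lambda^d$ costs $O(h)$. So $\Phi=(\chi\phi,\chi R\phi)^\top$ satisfies
$$\|(\lambda\Lambda^d-c_d\mathbf S_0\mathbf D)\Phi\|_0\le Ch.$$

If $p_2>0$, decompose $\Phi$ along an eigenbasis of the constant matrix $\mathbf S_0\mathbf D$, and let $\phi_\pm$ be the first coordinates of the two components. Then $\|\phi_\pm\|_0\le C$ and $\lambda\|(\Lambda^d-k_\pm^d)\phi_\pm\|_0\le Ch$. Since
$$\lambda|\Lambda_j^d-k_\pm^d|\ge\lambda k_\pm^{d-1}|\Lambda_j-k_\pm|\ge ch\,|\Lambda_j-k_\pm|$$
and $\Lambda_j=j+O(1)$, the claim follows.

If $bp_2=0$, the first row of the system involves only $\chi\phi$, and the same argument applies with $ap_1$ in place of $\kappa_\pm$. ∎
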